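# Adaptive-Robust Control of a Class of Euler-Lagrange Systems for Every Bounded Unknown Input Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-feedback tracking is studied for uncertain Euler-Lagrange systems whose input delay varies arbitrarily below a finite, unknown bound $\bar h$. The ultimate boundedness theorem of Roy and Kar needs a delay below a threshold set by the gains, and a lumped uncertainty bounded by a constant $c$. A switching controller is proposed that removes the threshold. Under the same uncertainty hypothesis, its ultimate position error is at most $1600\max(c,c_0)\max(\bar h,h_0)^2$, where $c_0,h_0>0$ are arbitrary design constants. No causal controller guarantees less than $c\bar h^2/2$, even if it knows $c$ and $\bar h$. The uncertainty hypothesis is also removed for viscously damped systems with bounded inertia, forces bounded by a quadratic in the velocity, and a bounded reference. For these, the same controller uses no model and gives global uniform ultimate boundedness, with an error of the optimal worst-case order $\min(\bar h^2,\bar h)$ when $\bar h\ge h_0$. The transients can be large, and some overshoot is shown to be unavoidable.

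**Index Terms:** Adaptive-robust control, Euler-Lagrange systems, input delay, performance limits, switching control.

## I. Introduction

### A. Background and Motivation

Communication and computation delay the torque commands of mechanical systems, often by an irregular amount with no reliable bound. Such a delay conflicts with disturbance rejection. A large disturbance calls for high gain, a long delay calls for low gain, and the tracking error alone does not reveal which is present.

Consider linear systems first. Choi and Lim [2] regulate a chain of integrators under any bounded time-varying delay by lowering a gain online. Wei and Lin [3] treat a wider class of linear plants without delay knowledge. These works need no delay bound, but they address regulation rather than accuracy under persistent disturbances of unknown size.

For uncertain nonlinear systems, the robust predictor-type laws of [4], [5] use a known delay. Obuz et al. [6] admit an unknown time-varying delay, given a sufficiently accurate estimate of it. The delay-adaptive predictor of [7] handles a long constant delay but uses the plant model. The prescribed performance controller of Berger et al. [8] requires known, sufficiently small delays and linear growth. Flores [9] adapts an error bound for a velocity-controlled robot and obtains a finite delay margin. In teleoperation, damping is known to compensate for delayed position feedback when the gains are chosen from a known delay bound [10].

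The starting point here is the Adaptive Robust Outer Loop Control (AROLC) of Roy and Kar [1], which uses neither the delay nor an uncertainty bound. However, its theorem covers a limited range of delays. It also presupposes boundedness of a term containing the Coriolis forces and the input.

### B. Contribution

(i) One controller makes the tracking error globally Uniformly Ultimately Bounded (UUB) for every bounded measurable delay, without knowing any bound (Theorem 1). This holds under the uncertainty hypothesis of [1]. It also holds without that hypothesis for a class of damped systems with bounded references, including revolute manipulators with viscous friction.

(ii) Above the design constants $c_0,h_0$, the ultimate position error has the optimal worst-case order in the delay (Theorem 2). For the error model of [1], a nonconstructive variant comes arbitrarily close to the best uniform guarantee available when $c$ and $\bar h$ are known (Corollary 1).

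(iii) The constant $h_0$ cannot be zero, and damping cannot be omitted from the second class (Theorem 2).

### C. Notations

A delayed signal is written $\rho_h(t)=\rho(t-h(t))$. The Euclidean norm and its induced norm are $\|\cdot\|$, and $J$ is the planar rotation by $\pi/2$. The map $\operatorname{sat}_b(z)=z/\max(1,\|z\|/b)$ is the projection onto the ball of radius $b$, and so is 1-Lipschitz. Differential relations hold almost everywhere.

### D. Organization

Section II gives the problem, the controller, its analysis and the lower bounds. Section III verifies the assumptions for two robot models, and Section IV concludes.

## II. Controller Design

### A. Problem Formulation and Objective Definition

Consider
$$M(q)\ddot q+N(t,q,\dot q)=\tau(t-h(t)),\qquad q\in\mathbb R^n, \tag{1}$$
with reference $q^d$ and error $e_1=q^d-q$. Here $M$ is continuous, symmetric and positive definite. The function $N$ is measurable in $t$, continuous in the state and bounded on bounded sets. The commands issued before $t=0$ form a bounded Borel function known to the controller. The results apply to every maximal solution.

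#### 1) The outer loop controller of [1]

With nominal values $\hat M,\hat N$, the input $\tau=\hat M(\ddot q^d+v)+\hat N$ gives
$$\ddot e_1=-v_h+\sigma, \tag{2}$$
$$\sigma=(I-M^{-1}\hat M_h)(\ddot q^d+v)_h+M^{-1}(N-\hat N_h)+\ddot q^d-\ddot q^d_h .$$
In AROLC, $v$ is a fixed linear feedback plus a switching term with adaptive gain. Assuming $\|\sigma\|\le c$, the theorem of [1] asserts UUB for delays below a threshold determined by the gains.

#### 2) Assumptions and objectives

Assumption 1 is used throughout, together with **either** Assumption 2 **or** Assumption 3. The numbers $\bar h,c\ge0$ and the integer $\ell\ge1$ are all unknown.

**Assumption 1.** The signals $q,\dot q$ are measured. The delay is measurable and $0\le h(t)\le\bar h<\infty$.

**Assumption 2 (bounded uncertainty).** Along the closed-loop solution,
$$\ddot e_1=-G(t)v_h+\sigma(t),\qquad z^TGz\ge\|z\|^2/\ell\quad\forall z,\qquad \|G\|\le\ell, \tag{3}$$
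with $G,\sigma$ measurable and $\|\sigma\|\le c$.

**Assumption 3 (damped system).** The input is $\tau=v$, the matrix $M$ is $C^1$, and $\|q^d\|,\|\dot q^d\|,\|\ddot q^d\|\le\ell$. For all $(t,q,\dot q)$,
$$\ell^{-1}I\le M\le\ell I,\qquad \|\dot M\|\le\ell\|\dot q\|,\qquad \|N\|\le\ell(1+\|\dot q\|^2), \tag{4}$$
$$\dot q^T\big(N-\tfrac12\dot M\dot q\big)\ge\ell^{-1}\|\dot q\|^2-\ell\|\dot q\|. \tag{5}$$

**Remark 1.** With $G=I$ and $\ell=1$, Assumption 2 is the hypothesis of [1], imposed on the present closed loop. A general $G$ lets the feedback $v$ be taken out of $\sigma$. For example, $\tau=v$ gives (3) with
$$G=M^{-1},\qquad \sigma=\ddot q^d+M^{-1}N. \tag{6}$$
Assumption 3 concerns only the plant and the reference, and allows $\sigma$ to grow quadratically with the velocity.

The objectives are as follows.

**O1:** Achieve global UUB for every $\bar h$. That is, $\|e_1\|+\|\dot e_1\|$ must stay below a constant independent of the initial data, after a time that is uniform over bounded sets of initial data.

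**O2:** Make the ultimate position error of the same order as if the unknown bounds were known.

### B. Adaptive-Robust Switching Controller

The controller runs through a list of candidate laws, as in [11], [12]. Each candidate promises an error bound, and the smallest promises are tried first. Selecting estimates by their guaranteed performance is an idea from discrete-time adaptive control [13].

A *candidate* consists of a feedback law, a trial delay bound $H$, thresholds $\varpi,\varpi'$, and a nondecreasing deadline function $T$. When started at time $t_0$, it records
$$X=\|e_1(t_0)\|+\|\dot e_1(t_0)\|+X_v,\qquad X_v=\sup_{[t_0-H,t_0)}\|v\|. \tag{7}$$
Fix any $c_0,h_0>0$. The trial parameters range over
$$\ell\in\{1,2,\dots\},\qquad \hat c\in\{2^ic_0\}_{i\ge0},\qquad H\in\{2^{i/2}h_0\}_{i\ge0}.$$

**Type I$(\ell,\hat c,H)$.** Put $a=1/(2\ell^4H)$ and $b=8\hat c/a$, and apply
$$v=\ell a\,s,\qquad s=\dot e_1+\operatorname{sat}_b(ae_1/12). \tag{8}$$
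The inner saturation is in the spirit of [14]. The thresholds are $\varpi=400\ell^8\hat cH^2$ and $\varpi'=2b$. For $S\ge4b$, define
$$T_1=2H+\frac8a\ln\frac{12S}{b},\qquad T_I(x,S)=T_1+\frac{12(x+2ST_1)}{b}.$$
The deadline is $T(X)=T_I\big(X,(3+6\ell H)X+4b\big)$.

The other two types use
$$U=24\ell^5,\qquad T_0=H+2\ell^2\ln(1+X),\qquad Y=X+2\ell^2(X+U+\ell)(T_0+H).$$

**Type II$(\ell,H)$**, defined for $H\le\eta_\ell:=2^{-15}\ell^{-9}$. Apply $v=0$ for a time $T_0$, and then (8) with $\hat c=2^9\ell^8$. The thresholds are those of Type I with this $\hat c$. The deadline is $T(X)=T_0+T_I(Y,10\ell^3)$.

**Type III$(\ell,H)$.** Put $\nu=50\ell^7$ and $R=U\nu(1+H)$, and apply
$$v=U\operatorname{sat}_1(e_1/R). \tag{9}$$
Here $\varpi=3R$, $\varpi'=2\nu$ and $T(X)=T_0+H+U(Y+\ell+R)$.

Only finitely many candidates have $\varpi$ below any given number. All candidates can therefore be numbered so that
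$$\varpi_1\le\varpi_2\le\cdots. \tag{10}$$
Set $t_1=0$. Candidate $j$ starts at $t_j$, records $X_j$ by (7), and acts until
$$t_{j+1}=\min\big\{t\ge t_j+T_j(X_j):\ \|e_1(t)\|\ge\varpi_j\ \text{ or }\ \|\dot e_1(t)\|\ge\varpi_j'\big\}, \tag{11}$$
where $\min\emptyset=\infty$. This adaptive law has no design parameters other than $c_0$ and $h_0$.

#### 1) Stability Analysis

**Theorem 1.** *Let Assumption 1 and either Assumption 2 or Assumption 3 hold. Put $c_+=\max(c,c_0)$ and $h_+=\max(\bar h,h_0)$. Under (7)–(11), every solution exists for all $t\ge0$, switching stops, the signals $e_1,\dot e_1,v$ are bounded, and the closed loop is globally UUB. Moreover, $\|e_1(t)\|\le\varpi_*$ for all sufficiently large $t$, where*
$$\varpi_*=\begin{cases}1600\,\ell^8c_+h_+^2&\text{under Assumption 2},\\ K_\ell\min(h_+^2,h_+)&\text{under Assumption 3},\end{cases} \tag{12}$$
*and $K_\ell$ depends only on $\ell$. The total time during which $\|e_1\|>\varpi_*$ is bounded in terms of the size of the initial data and of $\ell,c,\bar h,c_0,h_0$.*

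Call a candidate *valid* if, from any starting data, it keeps $\|e_1\|<\varpi$ and $\|\dot e_1\|<\varpi'$ for all $t\ge t_0+T(X)$. The following lemmas provide a valid candidate. In each of them, $H\ge\bar h$.

**Lemma 1.** *Let (3) hold and let (8) be applied from $t_0$. Suppose that*
$$S\ge3\|\dot e_1(t_0)\|+6\ell HX_v+4b,$$
*and that $\|\sigma\|\le\hat c$ whenever $\|\dot e_1\|\le2S$. Then*
$$\|e_1(t)\|\le384\ell^8\hat cH^2,\qquad\|\dot e_1(t)\|<2b\qquad\text{for } t\ge t_0+T_I(\|e_1(t_0)\|,S).$$
*In particular, under Assumption 2, Type I$(\ell,\hat c,H)$ is valid if $\hat c\ge c$.*

*Proof.* Take $t_0=0$ and work on the maximal interval on which $\|\dot e_1\|<2S$. Since $\|\dot e_1\|\le\|s\|+b$,
$$\dot s=-Gv_h+w,\qquad \|w\|\le\hat c+\frac a{12}\|\dot e_1\|\le\frac a{24}(5b+2\|s\|). \tag{13}$$
On $[0,2H]$, this gives
$$\|\dot s(t)\|\le\ell X_v+\frac{5ab}{24}+\Big(\ell^2a+\frac a{12}\Big)\max_{[0,t]}\|s\|.$$
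As $2H\ell^2a\le1$ and $\exp(13/12)<3$, Gronwall's inequality yields
$$\max_{[0,2H]}\|s\|\le3\Big(\|\dot e_1(0)\|+b+2\ell HX_v+\frac{5b}{24}\Big)\le S. \tag{14}$$

For $t\ge2H$, let $m(t)=\max_{[t-2H,t]}\|s\|$. On $[t-H,t]$ one has $v_h=\ell as_h$, so (13) gives
$$\|s-s_h\|\le H\Big[\ell^2am+\frac a{24}(5b+2m)\Big].$$
Write $\dot s=-\ell aGs+\ell aG(s-s_h)+w$. Using $\ell^4aH=1/2$ and $\ell^2aH\le1/2$,
$$\frac{d}{dt}\|s\|\le-a\|s\|+\frac a2m+\frac32\cdot\frac a{24}(5b+2m)=-a\|s\|+\frac{5a}8m+\frac{5ab}{16}. \tag{15}$$

Halanay's comparison argument [15] is now applied with
$$\rho(t)=\frac{5b}6+S\exp\big(-a(t-2H)/8\big).$$
By (14), $\|s\|<\rho$ on $[0,2H]$. Up to a first later crossing, $m(t)\le\rho(t-2H)$. Since $aH\le1/2$ and $\frac58\exp(\frac18)+\frac18<1$, (15) gives
$$\frac d{dt}(\|s\|-\rho)\le-a(\|s\|-\rho).$$
Hence no crossing occurs. It follows that $\|\dot e_1\|\le S+11b/6<2S$, so the interval under consideration is $[0,\infty)$.

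For $t\ge T_1$ one has $\|s\|\le11b/12$, and therefore $\|\dot e_1\|<2b$. If also $\|e_1\|\ge12b/a$, then $\dot e_1=s-be_1/\|e_1\|$ and $\frac d{dt}\|e_1\|\le-b/12$. The claim follows from $\|e_1(T_1)\|\le\|e_1(0)\|+2ST_1$ and $12b/a=384\ell^8\hat cH^2$. ∎

**Lemma 2.** *Let Assumption 3 hold, and let $0\le\bar u\le U$. For as long as $\|v\|\le\bar u$ is maintained from $t_0$,*
$$\|e_1(t)\|\le Y\ \text{ if } t\le t_0+T_0+H,\qquad \|\dot q(t)\|\le2\ell^2(\bar u+\ell)\ \text{ if } t\ge t_0+T_0.$$

*Proof.* Take $t_0=0$ and $E=\dot q^TM\dot q$. By (4), (5) and Young's inequality,
$$\dot E\le2(\|v_h\|+\ell)\|\dot q\|-\frac2\ell\|\dot q\|^2\le\ell(\|v_h\|+\ell)^2-\frac E{\ell^2}. \tag{16}$$
Since $E(0)\le\ell(X+\ell)^2$ and $\|v_h\|\le X+\bar u$, it follows that $E\le\ell^3(X+\bar u+\ell)^2$. With $\|\dot q\|^2\le\ell E$, this gives $\|\dot e_1\|\le2\ell^2(X+U+\ell)$, and the first claim follows by integration.

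For $t\ge H$ one has $\|v_h\|\le\bar u$, so
$$E(t)\le\ell^3(\bar u+\ell)^2\Big[1+(1+X)^2\exp\big(-(t-H)/\ell^2\big)\Big].$$
The bracket is at most 2 for $t\ge T_0$, which proves the second claim. ∎

**Lemma 3.** *Under Assumption 3, Type III$(\ell,H)$ is valid. If $H\le\eta_\ell$, then so is Type II$(\ell,H)$.*

*Proof.* Take $t_0=0$.

**Case (i): Type II.** Lemma 2 with $\bar u=0$ gives $\|e_1(T_0)\|\le Y$ and $\|\dot e_1(T_0)\|\le3\ell^3$. Also, $v=0$ on $[T_0-H,T_0)$ and $b=2^{13}\ell^{12}H\le\ell^3/4$. Thus $S=10\ell^3$ meets the first condition of Lemma 1 at time $T_0$.

The dynamics have the form (3) with (6). If $\|\dot e_1\|\le2S$, then $\|\dot q\|\le21\ell^3$, and so
$$\|\sigma\|\le\ell+\ell^2(1+441\ell^6)\le2^9\ell^8=\hat c.$$
Lemma 1 now gives validity.

**Case (ii): Type III.** Lemma 2 with $\bar u=U$ gives $\|\dot q\|\le\nu$ for $t\ge T_0$. Let $\psi=\operatorname{sat}_1(q/R)$. For $t\ge T_0+H$,
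$$v_h=-U\psi+\delta,\qquad\|\delta\|\le\frac UR\|q^d_h+q-q_h\|\le\frac UR(\ell+\nu H)\le1.$$
The delay therefore acts as a disturbance of size at most one, whatever its length.

One has $\psi=\nabla\Phi$, where $\Phi=\|q\|^2/(2R)$ for $\|q\|\le R$ and $\Phi=\|q\|-R/2$ otherwise. Following the usual energy-plus-cross-term construction [16], take
$$V=\tfrac12E+U\Phi(q)+\frac{\psi^TM\dot q}{6\ell^2}.$$
By (5),
$$\frac d{dt}\big(\tfrac12E+U\Phi\big)\le-\frac{\|\dot q\|^2}\ell+2\ell\|\dot q\|\le-\frac{\|\dot q\|^2}{2\ell}+2\ell^3 .$$
By (4), $\|\psi\|\le1$ and $\|\dot\psi\|\le\|\dot q\|/R\le\|\dot q\|$,
$$\frac d{dt}\psi^TM\dot q=\dot\psi^TM\dot q+\psi^T(\dot M\dot q-N-U\psi+\delta)\le3\ell\|\dot q\|^2+2\ell-U\|\psi\|^2 .$$
The quadratic velocity terms cancel in $\dot V$, leaving
$$\dot V\le2\ell^3+\frac1{3\ell}-4\ell^3\|\psi\|^2.$$
Hence $\dot V\le-1$ whenever $\|q\|\ge R$.

Furthermore, $|V-U\Phi|\le\ell\nu^2\le UR/4$ and $\|q\|-R/2\le\Phi\le\|q\|$. Therefore
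$$U(\|q\|-3R/4)\le V\le U(\|q\|+R/4).$$
In particular, $V\ge5UR/4$ implies $\dot V\le-1$. Lemma 2 gives $V(T_0+H)\le U(Y+\ell+R)$, so $V\le5UR/4$ for all $t\ge T(X)$. For these times $\|q\|\le2R$, and thus $\|e_1\|<3R$ and $\|\dot e_1\|<2\nu$. ∎

*Proof of Theorem 1.*

**Step 1: a valid candidate with a small threshold.** Use the true $\ell$, and choose $H$ on the grid with $h_+\le H\le\sqrt2h_+$.

Under Assumption 2, choose $\hat c$ on the grid with $c_+\le\hat c\le2c_+$. Type I is then valid, and $\varpi\le1600\ell^8c_+h_+^2$.

Under Assumption 3, if $H\le\eta_\ell$, Type II is valid with $\varpi=400\cdot2^9\ell^{16}H^2$. Otherwise Type III is valid with
$$\varpi=3600\ell^{12}(1+H)\le7200\ell^{12}\eta_\ell^{-2}\min(H^2,H).$$
Hence $K_\ell=2^{44}\ell^{30}$ suffices.

In each case there is a valid candidate $j_*$ with $\varpi_{j_*}\le\varpi_*$. Its index does not depend on the initial data. By (11) it is never abandoned, so only indices $j\le j_*$ are used.

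**Step 2: existence and accuracy.** Let $L=\max_{j\le j_*}H_j\ge\bar h$ and
$$Z(t)=\|e_1(t)\|+\|\dot e_1(t)\|+\sup_{[t-L,t)}\|v\|.$$
Below, $C$ denotes constants independent of the initial data. Each law with $j\le j_*$ obeys $\|v\|\le C(\|e_1\|+\|\dot e_1\|)$. Integrate (3), or (16), and apply Gronwall's inequality to the running maximum of the state norm, or of its square. This gives
$$1+Z(t)\le C\exp\big(C(t-t')\big)\,(1+Z(t')),\qquad t\ge t'. \tag{17}$$
The solution is therefore global.

Outside the trial intervals $[t_j,t_j+T_j(X_j)]$, the rule (11) and the ordering (10) give
$$\|e_1\|\le\varpi_j\le\varpi_{j_*}\le\varpi_*.$$
There are at most $j_*$ such intervals, so (12) follows. The final candidate need not be valid: one that survives by chance has an equal or smaller threshold.

**Step 3: uniformity.** Let $\mathcal I_j=[t_j,t_j+T_j(X_j)+L]$. If $t\in[t_j,t_{j+1}]\setminus\mathcal I_j$, both thresholds have been respected throughout $[t-L,t]$. Then $Z(t)\le Z_*$, where $Z_*$ is independent of the initial data. On $\mathcal I_j$, (17) bounds $Z$ by a nondecreasing function of $Z(t_j)$, because $X_j\le Z(t_j)$.

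By induction on $j\le j_*$, both $\sup Z$ and $\sum_j|\mathcal I_j|$ are at most $\Theta(Z(0))$ for some nondecreasing function $\Theta$. This proves boundedness and the claim about the total time.

Finally, some $t'\le\Theta(Z(0))+1$ lies outside every $\mathcal I_j$. From $t'$ until the next switch, if there is one, $Z\le Z_*$. Restarting the induction at that switch bounds $Z$ on $[t',\infty)$ independently of the initial data. This is global UUB. ∎

#### 2) Performance Limits

In this part $\sigma$ is an external signal, and controllers observe the state and their own past commands. A controller is *admissible* if it is causal and the closed loop has a unique solution on every $[0,T]$, with bounded Borel input. This is required for all initial data and all bounded measurable delays and disturbances. An admissible controller may be designed using $c$ and $\bar h$.

**Theorem 2.** *Let $c,\bar h>0$. The following statements hold for every admissible controller of the plant in question.*

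*(a) For $\ddot e_1+\lambda\dot e_1=-v(t-\bar h)+\sigma$, some disturbance with $\|\sigma\|\le c$ gives*
$$\limsup_{t\to\infty}\|e_1\|\ge\begin{cases}c\bar h^2/2,&\lambda=0,\\ c\min(\bar h^2,\bar h)/3,&\lambda=1.\end{cases}$$

*(b) For (2), suppose that with $h\equiv0$ the controller ensures $\limsup\|e_1\|\le\gamma\max(c_0,\sup\|\sigma\|)$ for every bounded $\sigma$. If $c\ge c_0$, then from any initial data some $h\le\bar h$ and $\|\sigma\|\le c$ give*
$$\sup_t\|e_1\|\ge2^{-14}c\bar h^4/\gamma.$$
*For $\gamma=0$, this means that $e_1$ is unbounded.*

*(c) Consider the planar system $\ddot q-\kappa\|\dot q\|J\dot q=\tau_h$, with $\kappa>0$. If $\|\dot q(0)\|\ge12\pi/(\kappa\bar h)$, then some $h\le\bar h$ gives $\limsup\|\dot q\|\ge\|\dot q(0)\|$. Thus global UUB is impossible.*

*Proof.* (a) At time $j\bar h$, the input acting over the next interval of length $\bar h$ has already been issued. Fix a unit vector $z$. The two choices $\sigma=\pm cz$ on that interval lead to final positions a distance $2c\,g(\bar h)$ apart, where
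$$g(t)=t^2/2\quad(\lambda=0),\qquad g(t)=t-1+\exp(-t)\quad(\lambda=1).$$
One choice therefore gives $\|e_1((j+1)\bar h)\|\ge c\,g(\bar h)$. Make that choice for every $j$. For $\lambda=1$, one has $g(t)\ge t^2/2-t^3/6\ge t^2/3$ on $[0,1]$, and convexity gives $g(t)\ge t\,g(1)\ge t/3$ for $t\ge1$.

(b) A sawtooth delay can hold a past command, as in the delay model of sampling [17]. Let $\Delta=\bar h/2$ and $\mathcal J_j=[j\Delta,(j+1)\Delta)$. For $j\ge0$, choose $\theta_j\in\mathcal J_{j-1}$ with $\|v(\theta_j)\|\ge\frac12\sup_{\mathcal J_{j-1}}\|v\|$. On $\mathcal J_j$, set $h(t)=t-\theta_j$. Let $\sigma$ be constant there, of norm $c$ and directed opposite to $v(\theta_j)$, with any direction if $v(\theta_j)=0$.

Then $\ddot e_1$ is constant on $\mathcal J_j$, with norm $c+\|v(\theta_j)\|$. The second difference of $e_1$ at the endpoints and midpoint gives
$$\sup_{\mathcal J_j}\|e_1\|\ge\Delta^2\big(c+\|v(\theta_j)\|\big)/16.$$
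With $\bar v=\sup_{t\ge-\Delta}\|v\|$, it follows that
$$\limsup\|e_1\|\ge c\Delta^2/16,\qquad\sup\|e_1\|\ge\Delta^2(c+2\bar v)/64. \tag{18}$$
If $\bar v=\infty$, the claim holds. Otherwise, the same trajectory is the closed-loop solution for $h\equiv0$ and the bounded disturbance $\sigma+v-v_h$. Hence $c\Delta^2/16\le\gamma(c+2\bar v)$. This is impossible if $\gamma=0$, and for $\gamma>0$ it gives the claim by (18).

(c) The construction adapts the loss of controllability under sampling [18]. Write $p=\dot q$, $p_0=p(0)$ and $r=\|p_0\|$. Suppose that $p(\theta)=p_0$, and set $h(t)=t-\theta$, so that the constant force $f=\tau(\theta)$ acts. Then
$$\dot p=J\nabla W(p),\qquad W(p)=\kappa\|p\|^3/3-p^TJf,$$
and $W$ is conserved. It is strictly convex and coercive, and its minimizer satisfies $\kappa\|p_*\|p_*=Jf$.

If $p_0=p_*$, then $p$ is constant. Otherwise, the level set through $p_0$ meets each ray from $p_*$ exactly once. Put $z=p-p_*$ and $\mu=\|p\|+\|p_*\|$. The angular velocity of $z$ is
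$$\frac{z^T\nabla W}{\|z\|^2}=\frac{\kappa\mu}2\cdot\frac{\|z\|^2+(\|p\|-\|p_*\|)^2}{\|z\|^2}\ge\frac{\kappa\mu}2 .$$
Since $\|f\|\le\kappa\mu^2$, the identity $W(p_0)=W(p)$ implies $r^3/3-r\mu^2\le4\mu^3/3$. This forces $\mu>r/3$. The orbit is therefore periodic, with period at most $12\pi/(\kappa r)\le\bar h$.

In both cases $p(\theta')=p_0$ for some $\theta'\in[\theta+\bar h/2,\theta+\bar h]$. Start from $\theta=0$ and repeat the construction at each $\theta'$. ∎

**Remark 2.** With $q^d=0$, the plant in (a) satisfies Assumption 2 for $\lambda=0$ and $\ell=1$. It satisfies Assumption 3 for $\lambda=c=1$ and $\ell\ge2$. For fixed $\ell$ in these ranges, both bounds in (12) therefore have the optimal worst-case order when $c\ge c_0$ and $\bar h\ge h_0$. Part (b) shows that $h_0$ cannot be zero in the first bound. The plant in (c) satisfies Assumption 3 except for the term $\ell^{-1}\|\dot q\|^2$ in (5), so that term cannot be deleted.

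For (2), the constant can also be made essentially optimal. Let $K^*$ be the infimum of the numbers $K$ for which some admissible controller, with some deadline function $T$, ensures
$$\|e_1(t)\|<K\quad\text{for }t\ge T(X),\qquad\text{whenever } h\le1,\ \|\sigma\|\le1.$$
Here $X$ is given by (7) with $t_0=0$ and $H=1$. Lemma 1 and Theorem 2(a) give $1/2\le K^*\le384$. The substitution
$$\tilde e_1(t)=\frac{e_1(t_0+Ht)}{\hat cH^2},\qquad\tilde v(t)=\frac{v(t_0+Ht)}{\hat c} \tag{19}$$
turns the bounds $(\hat c,H)$ into $(1,1)$. Hence $K^*c\bar h^2$ is the infimum of the uniform ultimate bounds achievable when $c$ and $\bar h$ are known.

**Corollary 1.** *For every $\varepsilon,c_0,h_0>0$, there is a controller for (2), independent of $c$ and $\bar h$, such that*
$$\limsup_{t\to\infty}\|e_1\|\le(K^*+\varepsilon)\,c_+h_+^2$$
*whenever $h\le\bar h$ and $\|\sigma\|\le c$.*

*Proof.* For $\delta>0$, choose a controller and deadline achieving $K=K^*+\delta$. Use its rescalings (19) as candidates, with $\hat c\in\{(1+\delta)^ic_0\}$, $H\in\{(1+\delta)^ih_0\}$ and $\varpi=K\hat cH^2$. Order them by (10), and switch by (11) using only the position test. Admissibility makes every stage well posed.

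The candidate with the least $\hat c\ge c_+$ and the least $H\ge h_+$ is never abandoned. The final threshold is therefore at most $(K^*+\delta)(1+\delta)^3c_+h_+^2$. Take $\delta$ small. ∎

**Remark 3.** Corollary 1 is an existence result, whereas the controller of Theorem 1 is explicit. The constants in (12) are not optimized, and $K_\ell$ is very conservative. A switch may occur late, so the last time at which $\|e_1\|>\varpi_*$ is not claimed to be uniform. The uniform bound of Step 3 is larger than $\varpi_*$. Unsuitable candidates can also cause large transients. Some overshoot is unavoidable: by Theorem 2(b), any controller meeting the first bound in (12) for $\ell=1$ has worst-case peaks of order at least $c\bar h^4/h_0^2$ when $c\ge c_0$. No matching upper bound on the peaks is claimed.

***Comparison with the existing results:***

- The delay restrictions of [1], [5], [6], [8], [9] are absent for the two classes considered here. No value, estimate or rate of the delay is used. The plant classes of [5], [6], [8] do, however, include unstable dynamics outside Assumptions 2 and 3.
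- The error bounds of [1] involve the adaptive gain and other closed-loop signals. The bounds (12) involve only the constants in the assumptions and the design, and are accompanied by lower bounds.
- Like [2], [3], the controller needs no delay bound. It also admits persistent disturbances of unknown size, unknown inertia and, in the damped case, quadratic velocity terms.

## III. Application: Manipulators and Nonholonomic WMR

This section checks Assumption 3 analytically. No experiments are reported.

### A. Revolute Manipulators

Here $N=C(q,\dot q)\dot q+D\dot q+g(q)+d(t)$, with viscous friction matrix $D=D^T>0$ and bounded disturbance $d$. For revolute joints, $M$, $M^{-1}$, $\partial M/\partial q$ and $g$ are bounded. Moreover, $\|C\|\le k_C\|\dot q\|$ and $\dot M-2C$ is skew-symmetric [16]. Thus (4) holds for large $\ell$, and (5) follows from
$$\dot q^T\big(N-\tfrac12\dot M\dot q\big)=\dot q^TD\dot q+\dot q^T(g+d).$$
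Theorem 1 applies to every such arm, for any positive amount of viscous friction, any bounded delay, and any reference bounded together with its first two derivatives.

### B. Wheeled Mobile Robot

Let $\theta=(\theta_r,\theta_l)^T$ be the wheel angles of a wheeled mobile robot (WMR). Adding friction and a bounded disturbance to the pure-rolling model of [19] gives
$$\bar M\ddot\theta+\beta(\dot\theta_r-\dot\theta_l)J\dot\theta+D\dot\theta+d(t)=\tau_h .$$
Here $\bar M$ is constant and positive definite, and $\beta$ is proportional to the offset of the centre of mass.

The wheel reference may be unbounded, as it is for circular motion. Assume that $\|\dot\theta^d\|\le\Omega$ and that $\ddot\theta^d$ is bounded. In the coordinate $q=\theta-\theta^d$, the reference is zero and (4) holds. Since $\dot q^TJ\dot\theta=\dot q^TJ\dot\theta^d$, there is a constant $c_1$ such that
$$\dot q^TN\ge\big(\lambda_{\min}(D)-\sqrt2|\beta|\Omega\big)\|\dot q\|^2-c_1\|\dot q\|.$$
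Theorem 1 therefore bounds the wheel-angle error for every bounded delay, provided that $\sqrt2|\beta|\Omega<\lambda_{\min}(D)$.

## IV. Conclusion

One switching law gives global UUB tracking for every bounded measurable input delay, without knowing a bound on the delay or the uncertainty. It applies under the bounded-uncertainty hypothesis of [1], and also to the damped systems of Assumption 3, where the uncertainty depends on the state. Trying the candidates in order of their promised accuracy yields an ultimate position error of optimal worst-case order above the design constants. The value of $K^*$ and the smallest achievable transients are not determined here.
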